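\documentclass{lmcs}
\keywords{Temporal Logic, Operator Precedence Languages, Nested Words,
  First-Order Completeness, Succinctness, Separation}
\usepackage{amsmath,amssymb}

\newcommand{\call}{\mathbf{call}}
\newcommand{\ret}{\mathbf{ret}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\bk}{{\ominus}}
\newcommand{\Uc}[1]{\mathbin{\mathcal{U}^{#1}_{\chi}}}
\newcommand{\Sc}[1]{\mathbin{\mathcal{S}^{#1}_{\chi}}}
\newcommand{\Uh}[1]{\mathbin{\mathcal{U}^{#1}_{H}}}
\newcommand{\Sh}[1]{\mathbin{\mathcal{S}^{#1}_{H}}}
\newcommand{\Us}{\mathbin{\mathcal{U}^{\sigma}}}
\newcommand{\Op}{\mathbin{\mathcal{O}}}
\newcommand{\ap}[1]{\mathrm{#1}}
\newcommand{\troot}{\mathsf{root}}
\newcommand{\tleaf}{\mathsf{leaf}}
\newcommand{\tfork}{\mathsf{fork}}
\newcommand{\tstep}{\mathsf{step}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Leaf}{\mathit{Leaf}}
\newcommand{\Fork}{\mathit{Fork}}
\newcommand{\rk}{\operatorname{rk}}
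\newcommand{\Fut}{\mathrm{Fut}}
\newcommand{\Past}{\mathrm{Past}}

\begin{document}

\title[POTL: Lower Bounds]
{POTL: Lower Bounds on Formula Length and Past--Future Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The temporal logic POTL is first-order complete on operator precedence words.
It subsumes the earlier logics NWTL and OPTL, and ten of its twenty temporal
operators suffice for completeness. We prove three limits to these results,
which hold already on finite well-matched words of calls and returns. First,
there are formulas of length $O(k)$, common to NWTL and OPTL, whose POTL
equivalents have length at least $2^k-1$. Second, the same gap separates POTL
from its ten-operator fragment. Both bounds concern formulas written without
sharing of subformulas. Third, each additional alternation between past and
future operators lets POTL define more languages. Moreover, no logic with
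finitely many MSO-definable past and future modalities is first-order complete
on these words with a bounded number of alternations.
\end{abstract}

\maketitle

\section{Introduction}

Equivalence to First-Order Logic (FO) is the usual test of whether a temporal
logic has the right operators. Linear Temporal Logic (LTL) passes it in a strong
form. Its future operators alone define all FO languages \cite{GPSS80}, and
every formula can be separated into a Boolean combination of pure past and pure
future formulas \cite{Gabbay89}.

Executions of procedural programs carry a nesting structure that LTL cannot
see. On nested words, where each call is matched with at most one return,
FO-completeness was achieved by the logic NWTL \cite{AABEIL08}. Operator
Precedence (OP) words also model constructs such as exceptions. For them,
Chiari, Mandrioli and Pradella introduced OPTL \cite{CMP18}, and then Precedence
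Oriented Temporal Logic (POTL) \cite{CMP19}. They proved POTL to be FO-complete
on finite OP words, and drew two corollaries: POTL subsumes NWTL and OPTL, and a
fragment with ten temporal operators, here called POTL$^-$, is already complete.
Later they extended completeness to $\omega$-words and showed OPTL to be
strictly weaker than POTL \cite{CMP22}.

These results do not say how complicated the equivalent formulas must be. The
translation of OPTL given in \cite{CMP19} replaces each operator by a template
that repeats its operands, so its output may have exponential length. For the
completeness of POTL$^-$, the same paper leaves a direct explanation open.
Finally, its completeness proof nests past and future operators without
restriction.

We show that the exponential growth and the unrestricted nesting are both
necessary. All our results hold on finite well-matched words of calls and
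returns, under the matrix $M_{\call}$ of \cite{CMP19}, and even if equivalence
is required only at the first position.

We give formulas $\Psi_k$ of length $O(k)$, built from the next and summary
until operators of NWTL and OPTL, whose POTL equivalents contain at least
$2^k-1$ occurrences of the two until and since operators that climb the call
stack (Theorem~\ref{thm:nwtl}). On the words used in the proof, this number is
exact. We also give POTL formulas of length $O(k)$ whose POTL$^-$ equivalents
contain at least $2^k-1$ hierarchical until and since operators
(Theorem~\ref{thm:fragment}). Thus neither corollary can be witnessed by a
translation of subexponential length. These are bounds on the size of the syntax
tree. They do not apply to the number of distinct subformulas, and they do not
affect the complexity of model checking.

We then prove that the past--future alternation hierarchy of POTL is strict at
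every level. A different choice of operators would not help: with any finite
set of past and future modalities definable in Monadic Second-Order Logic (MSO),
no fixed number of alternations yields all FO languages
(Theorem~\ref{thm:alt}).

Section~\ref{sec:op} recalls OP words. Section~\ref{sec:potl} recalls POTL,
introduces the property behind the length bounds, and discusses earlier work.
Section~\ref{sec:length} deals with formula length, and Section~\ref{sec:alt}
with alternation.

\section{Operator Precedence Words}
\label{sec:op}

Each letter of an OP word consists of one \emph{structural label} and a set of
ordinary propositions. The word occupies positions $1,\dots,n$, and positions
$0$ and $n+1$ hold the delimiter $\#$. A precedence matrix assigns one of the
relations $\lessdot$, $\doteq$, $\gtrdot$ to pairs of structural labels. The
word is parsed by repeatedly deleting a factor $c_1\dots c_r$ that occurs in a
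context $c_0 \lessdot c_1 \doteq \dots \doteq c_r \gtrdot c_{r+1}$. The
\emph{chain relation} $\chi$ holds between the positions of $c_0$ and $c_{r+1}$
in each such deletion.

We need only the following entries of $M_{\call}$, so our results apply to every
matrix that contains them:
\[
\call \lessdot \call, \qquad \call \doteq \ret, \qquad
\ret \gtrdot \call, \qquad \ret \gtrdot \ret .
\]
For the delimiters, $\# \lessdot \call$, $\ret \gtrdot \#$ and, as in
\cite{CMP22}, $\# \doteq \#$.

A \emph{frame} is a word $\call\, w\, \ret$, where $w$ is a sequence of zero or
more frames, its \emph{children}. We write it as $\langle w \rangle$, with the
propositions of the call and of the return as subscripts of the two brackets. A
\emph{trace} is a frame enclosed in delimiters. In a trace, $\chi$ relates $0$
to $n+1$. It also relates the call of each frame that has children to its
return, and to the calls of all its children but the first. No other pairs are
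in $\chi$.

\section{POTL: Syntax and Semantics}
\label{sec:potl}

Formulas are built from propositions and structural labels by Boolean
connectives and, for $t\in\{d,u\}$, the operators
\[
\nx^t,\ \bk^t,\ \chi_F^t,\ \chi_P^t,\ {\Uc{t}},\ {\Sc{t}},
\qquad
\nx_H^t,\ \bk_H^t,\ {\Uh{t}},\ {\Sh{t}} .
\]
The last four are called \emph{hierarchical}. The fragment POTL$^-$ has the
first six for $t=d$ and the last four for $t=u$. The \emph{length} of a formula
is the number of nodes of its syntax tree.

We state the semantics on traces, in the form given by the expansion laws of
\cite{CMP19}. Let $j=i+1$ or $\chi(i,j)$. Then $(i,j)$ is a \emph{$d$-edge} if
$i \lessdot j$ or $i \doteq j$, and a \emph{$u$-edge} if $i \gtrdot j$ or
$i \doteq j$. Treating the delimiters as an outermost frame, we have:
\begin{itemize}
\item $d$-edges go from a call to its return and to the calls of its children;
\item $u$-edges go from a call to its return, and from a return to the next
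  position.
\end{itemize}
An \emph{$H$-position} is the call of a child other than the first. An
\emph{$H$-edge} goes from an $H$-position to the call of the next child of the
same frame.

Each operator has a set of \emph{moves}. Those of $\Uc{t}$ are all $t$-edges,
those of $\nx^t$ are the $t$-edges with $j=i+1$, and those of $\chi_F^t$ are the
remaining $t$-edges. The moves of $\nx_H^u$ and $\Uh{u}$ are the $H$-edges. The
corresponding past operators follow the same edges backwards. A unary operator
asserts that some move leads to a position satisfying its operand. For a binary
operator $\Op$, formula $\varphi \Op \psi$ holds in $i$ iff some path of moves
$i=i_1,\dots,i_r$, $r \geq 1$, has $\psi$ true in $i_r$ and $\varphi$ true in
$i_1,\dots,i_{r-1}$. For $\Uh{u}$ and $\Sh{u}$, $i$ must also be an
$H$-position. The hierarchical operators with $t=d$ require a chain whose
contexts are in the $\gtrdot$ relation, so they are always false on traces.

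From NWTL we use the linear next $\nx$ and the summary until $\Us$. The moves of
$\Us$ go from any position to the next one, and from a call to its return. In
\cite{AABEIL08} only the shortest such path between two positions is considered.
This makes no difference, since every other path visits all of its positions. On
traces, $\Us$ is also the OPTL operator
$\mathcal{U}^{\lessdot\doteq\gtrdot}$ \cite{CMP18}.

\subsection{Motivating Example}
\label{sec:example}

In stack inspection \cite{JLT99}, a procedure may enable a privilege, disable
it, or inherit it from its caller, and a check succeeds if the privilege is
enabled. We ask whether some chain of nested calls passes all its checks. We
then iterate the question: what each procedure does is decided by three smaller
instances of the same problem.

The \emph{terms} of level $0$ are the constants $0$ and $1$. For $k\geq 1$, a
term of level $k$ has the form $\troot(b)$, where the \emph{body} $b$ is given
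by
\[
b ::= \tleaf \mid \tfork(b,b) \mid \tstep(b;x,y,z)
\]
and $x,y,z$ are terms of level $k-1$. The truth value $[t]$ of a term is defined
by $[0]=0$, $[1]=1$ and $[\troot(b)]=\mathit{ok}(b,0)$. Here, for a privilege
$\pi\in\{0,1\}$,
\begin{align*}
\mathit{ok}(\tleaf,\pi) &= 1,\\
\mathit{ok}(\tfork(b,b'),\pi) &= \mathit{ok}(b,\pi)\lor\mathit{ok}(b',\pi),\\
\mathit{ok}(\tstep(b;x,y,z),\pi) &= ([x]\lor\pi')\land\mathit{ok}(b,\pi'),
  \qquad \text{where } \pi'=[y]\lor([z]\land\pi).
\end{align*}
We call $[x]\lor\pi'$ the \emph{check} of the step.

Since $\mathit{ok}(b,\pi)$ is monotone in $\pi$, it is determined by the
\emph{value} $v(b)=\mathit{ok}(b,0)+\mathit{ok}(b,1)$. A leaf has value $2$, a
fork takes the maximum of two values, and $\troot(b)$ is true iff $v(b)=2$.
Given a false term $t_0$ and a true term $t_1$ of level $k-1$, we single out
four kinds of step, which we call \emph{letters}. They act on values as follows.
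\[
\begin{array}{l l | c c c}
 & & v(b)=0 & v(b)=1 & v(b)=2\\ \hline
\text{inherit} & I(b)=\tstep(b;t_1,t_0,t_1) & 0&1&2\\
\text{enable}  & E(b)=\tstep(b;t_1,t_1,t_1) & 0&2&2\\
\text{disable} & D(b)=\tstep(b;t_1,t_0,t_0) & 0&0&2\\
\text{check}   & C(b)=\tstep(b;t_0,t_0,t_1) & 0&1&1
\end{array}
\]

\subsection{Comparison with the state of the art}

\subsubsection{Succinctness}
Exponential gaps are known for LTL with past over LTL \cite{Markey03}, and for
NWTL with the \emph{within} operator over NWTL \cite{AABEIL08}. They are proved
by comparing the sizes of automata. That approach is not available here, since
all logics we compare have nondeterministic automata of singly exponential size.
Formula-size games \cite{AI03} and related methods give gaps between modal
logics that disappear when subformulas are shared \cite{FHIK13,BKS24}. Those
logics have no until or since operators.

We reduce the length bounds to inexpressibility results for a suitable rank. The
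balancing argument of Lemma~\ref{lem:rank} is of the kind that Berkholz, Kuske
and Schwarz use for upper bounds \cite{BKS24}. The first level of our example is
related to the proof by Laroussinie and Schnoebelen that since adds power to CTL
\cite{LS95}. We view a formula as a cascade of simple devices, as in
\cite{BSW12}, and describe them by Knuth's attributes \cite{Knuth68}. The main
new ingredient is Lemma~\ref{lem:main}, which handles information flowing in
both directions, at every rank.

\subsubsection{Separation}
Past operators cannot be removed altogether from NWTL \cite{AABEIL08}, nor
backward axes from Conditional XPath \cite{BL16}. Over branching time, no finite
set of future modalities matches CTL$^*$ \cite{RM01}. These results concern
logics that look in one direction. The contribution of Theorem~\ref{thm:alt} is
to treat every number of alternations, for every finite set of MSO-definable
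past and future modalities. Its witnesses use the idea of pointer chasing from
communication complexity \cite{PS84}.

\section{Formula Length}
\label{sec:length}

We first show that short formulas can be rewritten to have small rank. Next we
show that devices of rank less than $k$ cannot evaluate terms of level $k$. The
two theorems then follow from two encodings of terms as traces.

\subsection{The Rank of a Formula}

Fix a pair of \emph{counted} operators, either $\{{\Uc{u}},{\Sc{d}}\}$ or
$\{{\Uh{u}},{\Sh{u}}\}$. Atoms have rank $0$. For a counted operator $\Op$, let
\[
\rk(\varphi\Op\psi)=\max(\rk(\varphi)+1,\ \rk(\psi)).
\]
Any other formula has the maximum rank of its operands.

\begin{lem}
\label{lem:rank}
A formula with $N$ occurrences of counted operators is equivalent on traces to
a formula of rank at most $\log_2(N+1)$ that uses no new temporal operators.
\end{lem}
\begin{proof}
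A counted operator has at most one move from each position. Hence
\begin{equation}
\label{eq:swap}
\varphi\Op\psi \equiv
(\top\Op\psi)\land\neg\big(\neg\psi\Op(\neg\varphi\land\neg\psi)\big).
\end{equation}
We proceed by induction. The only nontrivial case is $\varphi\Op\psi$ with $\Op$
counted. Let the operands have $N_1$ and $N_2$ counted occurrences, and replace
them by equivalent formulas of ranks $r_1$ and $r_2$, with $2^{r_i}\leq N_i+1$.
If $r_1<r_2$, the result has rank $r_2$. If $r_1>r_2$, we apply \eqref{eq:swap}
and obtain rank $r_1$. If $r_1=r_2$, the rank is $r_1+1$, and
$2^{r_1+1}\leq N_1+N_2+2=N+1$.
\end{proof}

\subsection{Attribute Cascades}

We consider finite trees over the symbols of Section~\ref{sec:example} and one
more unary symbol $\#$. Each node has a \emph{link} above it. The link above the
topmost node is the \emph{top link}.

\begin{defi}
A \emph{cascade} is a finite sequence of \emph{attributes}. An attribute $A$ has
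a rank in $\mathbb{N}$ and assigns a bit to every link. At a node with upper
link $\lambda$ and lower links $\lambda_1,\dots,\lambda_r$, it satisfies
\begin{align*}
A(\lambda) &= \beta\lor\textstyle\bigvee_i(\alpha_i\land A(\lambda_i))
  &&\text{if $A$ is \emph{synthesized},}\\
A(\lambda_i) &= \beta_i\lor(\alpha_i\land A(\lambda)) \quad (1\leq i\leq r)
  &&\text{if $A$ is \emph{inherited}.}
\end{align*}
The coefficients $\alpha_i,\beta,\beta_i$ are functions of the node's symbol and
of the bits that earlier attributes, of rank at most that of $A$, take on
$\lambda,\lambda_1,\dots,\lambda_r$. The coefficients $\alpha_1,\alpha_2$ at a
fork and $\alpha_1$ at a step are the \emph{gates} of $A$. We call $A$
\emph{tame} if its gates depend only on the symbol and on attributes of strictly
smaller rank.
\end{defi}

An \emph{input} fixes the inherited attributes on the top link. For each input
the equations have exactly one solution, obtained by computing the attributes in
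order. More generally, the bits in a connected part of a tree are determined by
the inherited bits on the link above it and the synthesized bits on the links
leaving it below.

Two terms are \emph{interchangeable} if, for every input, they have the same
synthesized bits on the top link. Replacing one by the other inside a tree then
changes no bit outside it or on the link above it. Indeed, the old solution
outside and the solution of the new term, under the same inherited bits, agree
on that link, so together they form the unique solution.

\begin{lem}
\label{lem:main}
Suppose all attributes of a cascade have rank less than $k$, and the inherited
ones are tame. Then some false term and some true term of level $k$ are
interchangeable. If all attributes are tame, these terms can be chosen without
forks.
\end{lem}
\begin{proof}
By induction on $k$. If $k=0$ the cascade is empty, and we take $0$ and $1$. Let
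$k\geq1$. The attributes of rank less than $k-1$ form a cascade. Let $t_0$ and
$t_1$ be false and true terms of level $k-1$ that are interchangeable for it,
without forks if all attributes are tame. We use them to define the letters
$I,E,D,C$, and consider only bodies made of leaves, forks and letters. By the
choice of $t_0$ and $t_1$, for any fixed input:
\begin{itemize}
\item[(G)] changing one letter into another changes no gate of a tame attribute
  at the forks and steps of level $k$.
\end{itemize}

\smallskip\noindent\textbf{Kits.}
A \emph{kit} consists of the following \emph{pieces}: a body $\Leaf$, a body
$\widehat\sigma(\cdot)$ with one hole for each letter $\sigma$, a body
$\Fork(\cdot,\cdot)$ with two holes, and a term $\Root(\cdot)$ with one hole.
Holes stand for bodies of level $k$. We require:
\begin{itemize}
\item[(K1)] $\Leaf$ has value $2$; $\widehat\sigma$ and $\Fork$ act on values as
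  $\sigma$ and $\tfork$ do; $\Root(b)$ is false if $v(b)=0$ and true if
  $v(b)=2$;
\item[(K2)] the four pieces $\widehat\sigma$ differ only in the letter at one
  node.
\end{itemize}
If all attributes are tame, we omit $\Fork$ from the kit. The construction below
then introduces no forks. The initial kit consists of $\tleaf$, the letters,
$\tfork$ and $\troot$ themselves.

An \emph{assembled term} is $\Root(b)$, where $b$ is composed of the other
pieces. Its \emph{joints} are the links between pieces. For a given input, an
attribute is \emph{settled} if it takes one and the same bit on all joints of
all assembled terms. We write
\[
b_0=\widehat D(\widehat C(\Leaf)),
\]
which has value $0$.

We shall obtain a kit in which all attributes are settled for all inputs. The
bits on the top link are then the same in the false term $\Root(b_0)$ and in the
true term $\Root(\Leaf)$, which proves the lemma.

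We treat the finitely many inputs in turn and, for each of them, the attributes
in order. Each modification replaces pieces by compositions of current pieces.
Thus new assembled terms are old ones, new joints are old joints, and whatever
has been settled remains so.

\smallskip\noindent\textbf{The action of a piece.}
Fix an input, and suppose that the attributes preceding $A$ are settled. Their
bits inside a piece are the same in all occurrences of that piece, and so are
the coefficients of $A$. Hence each piece acts on $A$ in a fixed way. If $A$ is
synthesized, its bit above the piece is a constant or the disjunction of its
bits at some of the holes. If $A$ is inherited, its bit at each hole is a
constant or a copy of its bit above the piece.

In both cases $\widehat\sigma$ acts as
$\xi\mapsto\beta_\sigma\lor(\alpha_\sigma\land\xi)$, where $\alpha_\sigma$ is
the conjunction of the gates on the path to its hole. If $A$ is tame, then (G)
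and (K2), applied to the terms $\Root(\widehat\sigma(\Leaf))$, show that
$\alpha_\sigma$ does not depend on $\sigma$. Therefore:
\begin{itemize}
\item[(T)] if $A$ is tame and $\widehat I$ does not act as a constant, then each
  $\widehat\sigma$ acts as the identity or as the constant $1$.
\end{itemize}
Call a body with one hole \emph{neutral} if it is composed of pieces and acts as
the identity on values. Examples are $\widehat I$, and $\Fork(b,\cdot)$ and
$\Fork(\cdot,b)$ with $v(b)=0$. Note also that, for every letter $\sigma$, the
composition $\widehat E(\widehat\sigma(\cdot))$ preserves the values $0$ and
$2$. It follows that all modifications below preserve (K1) and (K2).

\smallskip\noindent\textbf{Inherited attributes.}
If some neutral body acts on $A$ as a constant, we insert it into every hole of
every piece. This settles $A$.

Otherwise $\Fork$, if present, copies $A$ to both holes, and (T) applies. If all
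$\widehat\sigma$ act as the identity, $A$ is already settled. If some
$\widehat\sigma$ acts as the constant $1$, we replace $\Root(\cdot)$ by
$\Root(\widehat E(\widehat\sigma(\cdot)))$. Then $A$ is $1$ on the uppermost
joint, and hence on all joints.

\smallskip\noindent\textbf{Synthesized attributes.}
If some neutral body acts on $A$ as a constant, we put it on top of every piece
except $\Root$. This settles $A$. Assume from now on that there is no such body.

If $\Fork$ has been omitted, $A$ is tame and (T) applies. If all
$\widehat\sigma$ act as the identity, $A$ is already settled. If some
$\widehat\sigma$ acts as the constant $1$, we replace $\Leaf$ by
$\widehat E(\widehat\sigma(\Leaf))$. Then $A$ is $1$ on all joints.

Suppose finally that $\Fork$ is present. For a body $b$ composed of pieces, let
$A(b)$ be the bit above it. Neither $\Fork(b_0,\cdot)$ nor $\Fork(\cdot,b_0)$
acts as a constant, so $\Fork$ acts as the disjunction of its two holes. Every
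such $b$ of value $0$ has $A(b)=0$, since otherwise $\Fork(b,\cdot)$ would be
neutral and constant. Applying this to $b_0$ and $\widehat\sigma(b_0)$, we see
that each $\widehat\sigma$ maps the bit $0$ to $0$.

It therefore suffices to replace $\Leaf$ by a body $b$ with $v(b)=2$ and
$A(b)=0$, as $A$ is then $0$ on all joints. The three bodies
\[
\Leaf, \qquad \widehat D(\Leaf), \qquad \widehat E(\widehat C(\Leaf))
\]
have value $2$. Suppose $A$ is $1$ on all of them. By the first two,
$\widehat D$ maps the bit $1$ to $1$. By the third, $A(\widehat C(\Leaf))=1$,
because $\widehat E$ maps $0$ to $0$. Hence $A(b_0)=1$, although $v(b_0)=0$.
This contradiction shows that one of the three bodies is as required.
\end{proof}

\subsection{Translation of NWTL and OPTL}
\label{sec:nwtl}

Here the counted operators are $\Uc{u}$ and $\Sc{d}$. We use five propositions
$\ap{e},\ap{g},\ap{h},\ap{s},\ell$, and the abbreviations
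\[
H(w)=\langle_{\ap{h}}\,\langle_{\ap{s}}\,w\,\rangle_{\ap{s}}\,\rangle,
\qquad
X(w)=\langle\,H(w)\,\langle_{\ap{e}}\,\rangle\,\rangle .
\]
Terms and bodies are encoded as frames by the following rules, where a subterm
on the right stands for its own encoding:
\begin{gather*}
0\mapsto\langle\,\rangle, \qquad
1,\ \tleaf\mapsto\langle_\ell\,\rangle, \qquad
\troot(b)\mapsto\langle\,b\,\rangle, \qquad
\tfork(b,b')\mapsto\langle\,\langle\,b\,\rangle\,\langle\,b'\,\rangle\,\rangle,\\
\tstep(b;x,y,z)\mapsto
  \langle_{\ap{g}}\,X(x)\,\langle\,b\,\rangle\,X(y)\,H(z)\,\rangle .
\end{gather*}
Let $T_k$ be the set of traces that encode terms of level $k$. Define
$\Psi_0=\ell$ and
\begin{align*}
\Pi_k &= \big(\neg\ap{g}\land\neg\ap{s}\land
          (\ap{h}\rightarrow\nx\nx\Psi_{k-1})\big)\Us\ap{e},\\
\Psi_k &= \big(\neg\ap{s}\land(\ap{g}\rightarrow\nx\Pi_k)\big)\Us\ell .
\end{align*}
Since $\Psi_{k-1}$ occurs only once in $\Psi_k$, the length of $\Psi_k$ is
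$O(k)$.

\begin{lem}
\label{lem:psi}
Let the encoding of a term $t$ of level $k$ be followed by an $\ap{s}$-position
or by the final delimiter. Then $\Psi_k$ holds in its first position iff $t$ is
true.
\end{lem}
\begin{proof}
The case $k=0$ is immediate. Let $k\geq1$. By induction, $\nx\nx\Psi_{k-1}$ has
truth value $[x]$ at the call of $H(x)$, for each subterm $x$ of level $k-1$.
Paths witnessing $\Pi_k$ or $\Psi_k$ contain no $\ap{s}$-position. So they
neither enter such subterms nor leave $t$.

We claim that, in the position following a body of level $k$, the truth value of
$\Pi_k$ is the privilege $\pi$ which that body receives in the evaluation of
$t$. For the outermost body both are $0$. A path that enters a body from the
left can reach $\ap{e}$ inside it only through a $\ap{g}$-position, which is
forbidden. Hence the claim passes from a fork to its two children.

Now consider $\tstep(b;x,y,z)$. A path starting just after $b$ has two options.
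It may enter $X(y)$ and reach $\ap{e}$, which requires $[y]$. Or it may pass the
call of $H(z)$, which requires $[z]$, and leave the step. So $\Pi_k$ has truth
value $[y]\lor([z]\land\pi)=\pi'$ after $b$, which proves the claim.

A path starting in the second position of the step may also end inside $X(x)$.
So $\nx\Pi_k$ holds at the call of a step iff its check $[x]\lor\pi'$ succeeds.
Finally, a path from the first position of $t$ to a leaf must visit the calls of
all steps enclosing that leaf, and it need not visit any other
$\ap{g}$-position. Thus $\Psi_k$ holds iff all checks above some leaf succeed,
that is, iff $t$ is true.
\end{proof}

The \emph{block} of a node of the tree $\#(t)$ is the set of positions
contributed by that node's own rule. The block of $\#$ consists of the
delimiters. A cascade \emph{computes} a formula if, on the all-zero input, the
truth of the formula in any position is a fixed function of three data: the
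symbol of the node owning the position, the place of the position in the block,
and the bits on the links incident to that node.

\begin{lem}
\label{lem:compile}
Every POTL formula $\varphi$ is computed by a cascade whose attributes have rank
at most $\rk(\varphi)$ and whose inherited attributes are tame.
\end{lem}
\begin{proof}
By induction on $\varphi$. We concatenate the cascades of the operands and
append at most one attribute, of rank $\rk(\varphi)$.

The encoding of each child of a node is a frame without siblings. So each link
other than the top one is crossed by exactly two edges: the $d$-edge entering
the child's first position and the $u$-edge leaving its last position. No other
edges join different blocks. The edges and $H$-positions inside a block depend
only on its symbol. Hence atoms, Boolean connectives, and the chain and
hierarchical operators need no new attribute.

Each remaining operator has one move across each such link. These moves all go
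down the tree for $\nx^d,\bk^u,{\Uc{d}},{\Sc{u}}$, and we use a synthesized
attribute. They all go up for $\nx^u,\bk^d,{\Uc{u}},{\Sc{d}}$, and we use an
inherited one. For a unary operator, the attribute records the truth of the
operand at the target of the move. All its coefficients $\alpha_i$ are $0$, so
it is tame.

For $\varphi=\varphi_1\Op\varphi_2$, the attribute records the truth of
$\varphi$ at the target of the move. Now $\varphi$ holds in a position iff one
of the following holds:
\begin{itemize}
\item it has a witnessing path within the block;
\item some path within the block, with $\varphi_1$ true in all its positions,
  leads from it to the source of a move across a link on which the attribute is
  $1$.
\end{itemize}
This shows that $\varphi$ is computed. It also gives equations of the required
form, in which the $\alpha_i$ depend only on the attributes of $\varphi_1$. If
the attribute is inherited, then $\Op$ is counted, so
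$\rk(\varphi_1)<\rk(\varphi)$ and the attribute is tame.
\end{proof}

\begin{thm}
\label{thm:nwtl}
Let $k\geq1$. Every POTL formula that agrees with $\Psi_k$ in position $1$ of
all traces in $T_k$ contains at least $2^k-1$ occurrences of $\Uc{u}$ and
$\Sc{d}$ in total. Some such formula contains exactly $2^k-1$.
\end{thm}
\begin{proof}
Suppose a formula with fewer occurrences exists. By Lemma~\ref{lem:rank}, it has
an equivalent $\varphi$ of rank less than $k$. Apply Lemma~\ref{lem:compile} to
$\nx^d\varphi$. By Lemma~\ref{lem:main}, a false and a true term of level $k$
are interchangeable for the resulting cascade. Position $0$ belongs to the block
of $\#$, so $\nx^d\varphi$ has the same truth value there in the two encodings.
Thus $\varphi$ has the same truth value in position $1$ of both, contradicting
Lemma~\ref{lem:psi}.

For the second statement, let $\Psi'_0=\ell$, $V_k=\nx^d\nx^d\Psi'_{k-1}$, and
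\begin{align*}
\Pi'_k &= \big(\neg\ap{s}\land(\ap{h}\rightarrow V_k)\big)
           \Uc{u}\nx^d(\ap{h}\land V_k),\\
\Psi'_k &= \big(\neg\ap{s}\land(\ap{g}\rightarrow\nx^d\Pi'_k)\big)\Uc{d}\ell .
\end{align*}
A path of $u$-edges cannot enter a frame $X(y)$, but the right operand of
$\Pi'_k$ tests $[y]$ at its call. With this change, the proof of
Lemma~\ref{lem:psi} applies to $\Psi'_k$. Its number $N_k$ of counted
occurrences satisfies $N_0=0$ and $N_k=2N_{k-1}+1$.
\end{proof}

\begin{cor}
Over $M_{\call}$ and five propositions, every translation of NWTL or OPTL into
POTL maps some formulas of length at most $n$ to formulas of length
$2^{\Omega(n)}$.
\end{cor}

\subsection{Translation into the Complete Fragment}

Now the counted operators are $\Uh{u}$ and $\Sh{u}$. We consider only terms
without forks, and we lay out a body as a sequence of sibling frames. With $H$
as before, let
\[
Y(w)=\langle\,\langle_{\ap{e}}\,\rangle\,H(w)\,\rangle,
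\qquad
Q(w)=\langle_{\ap{g}}\,\langle_{\ap{e}}\,\rangle\,
      \langle_{\ap{g},\ap{h}}\,\langle_{\ap{s}}\,w\,\rangle_{\ap{s}}\,\rangle\,
      \langle_{\ap{s}}\,\rangle_{\ap{s}}\,\rangle .
\]
The \emph{flat encoding} is given by
\begin{gather*}
0,\ \tleaf\mapsto\langle\,\rangle, \qquad
1\mapsto\langle_\ell\,\rangle, \qquad
\troot(b)\mapsto\langle\,\langle\,\rangle\,b\,\rangle,\\
\tstep(b;x,y,z)\mapsto H(z)\,Y(y)\,Q(x)\,b .
\end{gather*}
Define POTL formulas of length $O(k)$ by $\Theta_0=\ell$ and
\begin{align*}
\Gamma_k &= \big(\neg\ap{s}\land(\ap{h}\rightarrow\nx^d\nx^d\Theta_{k-1})\big)
             \Sc{u}\ap{e},\\
\Theta_k &= \neg\chi_F^d\Big(\ap{g}\land
             \neg\big(\neg\ap{s}\Uc{d}(\ap{g}\land\Gamma_k)\big)\Big).
\end{align*}
Their only operator outside POTL$^-$ is $\Sc{u}$.

\begin{lem}
\label{lem:theta}
$\Theta_k$ holds in the first position of the flat encoding of a term $t$ of
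level $k$ iff $t$ is true.
\end{lem}
\begin{proof}
By induction on $k$, the case $k=0$ being immediate. The moves of $\Sc{u}$ go
from a return to its call or to the return of its last child, and from a call to
the return of its preceding sibling.

We claim that, in the position preceding a body of level $k$, the truth value of
$\Gamma_k$ is the privilege $\pi$ of that body. For the outermost body both are
$0$. In a step, a path from the call of $Q(x)$ either enters $Y(y)$ and reaches
$\ap{e}$, which requires $[y]$, or passes the call of $H(z)$, which requires
$[z]$, and leaves the step. So $\Gamma_k$ has truth value $\pi'$ at the call of
$Q(x)$. The same holds at its return, because the last child of $Q(x)$ is
labeled $\ap{s}$. This proves the claim.

At the inner $\ap{g}$-position of $Q(x)$, the truth value of $\Gamma_k$ is
$[x]$. Hence $\neg\ap{s}\Uc{d}(\ap{g}\land\Gamma_k)$ holds at the call of $Q(x)$
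iff $[x]\lor\pi'$. The $\ap{g}$-positions reached by $\chi_F^d$ from the first
position of $t$ are exactly these calls. So $\Theta_k$ says that all checks
succeed.
\end{proof}

\begin{lem}
\label{lem:compile2}
Under the flat encoding, every POTL$^-$ formula $\varphi$ is computed by a
cascade whose attributes are all tame and have rank at most $\rk(\varphi)$.
\end{lem}
\begin{proof}
We adapt the proof of Lemma~\ref{lem:compile}. The operators of POTL$^-$ follow
only $d$-edges and $H$-edges. Three kinds of them join different blocks.
\begin{enumerate}
\item The link from a step to its first child is crossed by one $H$-edge, from
  the call of $Q(x)$ to the first position of that child.
\item The link above a term is crossed by the $d$-edge entering its first
  position.
\item There are $d$-edges from the call of $\troot(b)$ to the outermost calls in
  the blocks of all steps and of the leaf of $b$.
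\end{enumerate}
The hierarchical operators cross links only by edges of kind (1), and $\nx^d$
and $\bk^d$ only by edges of kind (2). We treat them as before, letting an
inherited attribute be $0$ on links that its operator does not cross. The
resulting attributes are tame, because $\Uh{u}$ and $\Sh{u}$ are now counted.

For $\Uc{d}$ and $\Sc{d}$, add an auxiliary vertex to the block of each step and
leaf. Route the edges of kind (3) from the call of $\troot(b)$ through these
vertices, in order, and from each vertex to the outermost calls of its block.
Paths may pass through auxiliary vertices unconditionally, but may not end in
them. This preserves the semantics, and each link below $\#$ is now crossed by
one $d$-edge, so the previous construction applies.

For $\chi_F^d\psi$, a synthesized attribute on the link above a body records
whether $\psi$ holds at one of its outermost calls. For $\chi_P^d\psi$, an
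inherited attribute on that link records whether $\psi$ holds at the call of the
nearest enclosing $\troot$. For each of these last four operators, the gate at a
step is the constant $1$, so the attribute is tame.
\end{proof}

\begin{thm}
\label{thm:fragment}
Let $k\geq1$. Every POTL$^-$ formula that agrees with $\Theta_k$ in position $1$
of all traces contains at least $2^k-1$ occurrences of $\Uh{u}$ and $\Sh{u}$ in
total.
\end{thm}
\begin{proof}
Otherwise, Lemma~\ref{lem:rank} gives such a formula $\varphi$ of rank less than
$k$. By Lemma~\ref{lem:compile2}, $\nx^d\varphi$ is computed by a cascade of
tame attributes of rank less than $k$. By Lemma~\ref{lem:main}, a false and a
true term of level $k$, both without forks, are interchangeable for it. As in
Theorem~\ref{thm:nwtl}, $\varphi$ does not distinguish their flat encodings in
position $1$. This contradicts Lemma~\ref{lem:theta}.
\end{proof}

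\section{Past--Future Alternation}
\label{sec:alt}

\subsection{Modalities}

The \emph{shape} of a trace is obtained by erasing its ordinary propositions. A
\emph{modality} maps a shape and sets $X_1,\dots,X_r$ of positions to a set of
positions. It is a \emph{future} (resp.\ \emph{past}) modality if membership of
$i$ in the result depends only on the shape and on the restriction of
$X_1,\dots,X_r$ to the positions $\geq i$ (resp.\ $\leq i$). It is
\emph{MSO-definable} if it is given by an MSO formula $\mu(x,X_1,\dots,X_r)$
over $<$, $\chi$ and the structural labels. Each operator of POTL is a future or
past modality, and is FO-definable \cite{CMP19}.

Let $B$ be a set of future and past modalities. The classes $\Fut_0(B)$ and
$\Past_0(B)$ consist of the propositional formulas. The class $\Fut_{k+1}(B)$ is
the closure of $\Past_k(B)$ under Boolean connectives and the future modalities
of $B$, and $\Past_{k+1}(B)$ is defined symmetrically. Every formula lies in
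some $\Fut_k(B)$, and separated formulas lie in $\Fut_2(B)$. We omit $B$ when it
is the set of operators of POTL.

MSO-definability is used only through the following standard fact.

\begin{lem}
\label{lem:index}
For each MSO-definable modality there is a number $q$ with the following
property. For every shape and every frame $y$ in it, the restrictions of
argument tuples to $y$ can be given $q$ colors so that, if two tuples agree
outside $y$ and have the same color, then their results agree outside $y$.
\end{lem}
\begin{proof}
Let the defining formula have quantifier rank $\rho$. The color is the rank-$\rho$
MSO type of $y$, expanded by the arguments and with its first position
distinguished. A position outside $y$ is related by $<$ in the same way to all
positions of $y$, and by $\chi$ at most to the first one. So a winning strategy
in the $\rho$-round Ehrenfeucht--Fra\"iss\'e game on $y$ extends to the whole
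trace by copying moves outside $y$.
\end{proof}

\subsection{Selector Expressions}

Fix $m\geq1$ and propositions $\ap{p},\ap{a},\ell,\ap{b}_1,\dots,\ap{b}_m$. For
a proposition $\ap{c}$, let
$W_{\ap{c}}(w)=\langle\,\langle_{\ap{c}}\,w\,\rangle_{\ap{c}}\,\rangle$. We
define \emph{left expressions} by induction on their level. \emph{Right
expressions} are their mirror images, obtained by reversing the word and
exchanging calls with returns, and they have the same truth values.

The expressions of level $0$ are $\langle\,\rangle$, which is false, and
$\langle_{\ap{p}}\,\rangle_{\ap{p}}$, which is true. A left expression of level
$k\geq1$ has one of two forms.
\begin{itemize}
\item A \emph{leaf} $W_\ell(x)$, where $x$ is a right expression of level $k-1$.
  It is true iff $x$ is.
\item A \emph{selector}
  \[
  \langle\,W_{\ap{a}}(x_1)\cdots W_{\ap{a}}(x_m)\;
    \langle\,W_{\ap{b}_1}(t_1)\cdots W_{\ap{b}_m}(t_m)\,\rangle\,\rangle ,
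  \]
  where the \emph{addresses} $x_i$ are right expressions of level $k-1$ and the
  \emph{branches} $t_i$ are left expressions of level $k$. It is true iff both
  $x_i$ and $t_i$ are true for some $i$.
\end{itemize}

\begin{lem}
\label{lem:selector}
There are POTL formulas $R_k\in\Fut_k$ and $L_k\in\Past_k$ such that the
following holds for every expression of level $k$ occurring as the only child of
a frame. A right expression is true iff $R_k$ holds in its first position, and a
left expression is true iff $L_k$ holds in its last position.
\end{lem}
\begin{proof}
Let $R_0=L_0=\ap{p}$. Future operators can evaluate $\varphi$ in the next
position, by $\nx^d\varphi\lor\nx^u\varphi$, and in the return matching the
current call, by $\call\Uc{u}(\ret\land\varphi)$. Past operators can make the
opposite jumps, by $\bk^d\varphi\lor\bk^u\varphi$ and
$\ret\Sc{d}(\call\land\varphi)$.

In a right selector, a fixed sequence of forward jumps, depending only on $i$
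and $m$, leads from the $\ap{b}_i$-call to the last position of the $i$-th
address. In a leaf, two jumps lead from the $\ell$-call to the last position of
its content. Evaluating $L_{k-1}$ after these jumps gives formulas $J_i$, for
$1\leq i\leq m$, and $J_0$, all in $\Fut_k$. Put
\[
R_k=\Big(\neg\ap{a}\land\neg\ell\land
      \bigwedge_{i=1}^m(\ap{b}_i\rightarrow J_i)\Big)\Uc{d}(\ell\land J_0).
\]
Witnessing paths stay in the expression and cannot pass an $\ap{a}$-call or an
$\ell$-call. So they end in the $\ell$-call of a true leaf of level $k$. The
$\ap{b}_i$-positions on the path to that leaf are the calls around the branches
containing it. Thus $R_k$ says that some true leaf lies only in branches with
true addresses, which means that the expression is true.

Formula $L_k$ is defined in the same way from $\Sc{u}$, backward jumps and
$R_{k-1}$. Its paths cannot leave the expression, which has no preceding
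sibling. They enter frames through their returns, and pass over the later
siblings of those frames. Frames labeled $\ap{a}$, $\ell$ or $\ap{b}_i$ have no
siblings, so the same argument applies.
\end{proof}

Let $\Xi_k=\nx^d\big(\call\Uc{u}(\ret\land L_k)\big)$, which belongs to
$\Fut_{k+1}$. If $t$ is a left expression of level $k$, then $\Xi_k$ holds in
position $1$ of $\#\langle\,t\,\rangle\#$ iff $t$ is true.

\subsection{Concluding Proof}

\begin{thm}
\label{thm:alt}
Let $B$ be a finite set of MSO-definable modalities, each of which is future or
past. There is an $m$ such that, for every $k\geq1$, no formula of $\Fut_k(B)$
agrees with the POTL formula $\Xi_k\in\Fut_{k+1}$ in position $1$ of all traces.
\end{thm}
\begin{proof}
Let $q$ satisfy Lemma~\ref{lem:index} for all modalities of $B$, and choose $m$
with $2^m>q$. Let $\varphi\in\Fut_k(B)$. The occurrences of modal subformulas in
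$\varphi$ fall into \emph{phases} $1,\dots,k$. Phases $k,k-2,\dots$ use future
modalities, the others use past modalities, and no formula contains one of a
later phase. List these occurrences as $\psi_1,\psi_2,\dots$, by increasing
phase and with subformulas first. Let $n_j$ be the number of those in phases at
most $j$, with $n_0=0$.

Take a left expression $t$ of level $k$ in which, for $1\leq j\leq k$, each
maximal subexpression of level $j$ is a complete $m$-ary tree of selectors of
height $n_j-n_{j-1}$. Leaves have height $0$. Level $j$ consists of left
expressions if phase $j$ is future, and of right expressions otherwise. We vary
only the truth values of the level-$0$ subexpressions, so all resulting traces
$\#\langle\,t\,\rangle\#$ have the same shape.

A \emph{switch} is a subexpression together with two settings of its level-$0$
subexpressions, one making it false and one making it true. A \emph{board} is a
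set of disjoint switches together with a fixed setting of all level-$0$
subexpressions outside them. Its traces are obtained by setting the switches
independently. A switch has \emph{grade} $n$ if, in every trace of the board,
flipping it changes none of $\psi_1,\dots,\psi_n$ in any position outside it.

For $j=0,\dots,k$, we build a board whose switches are the maximal
subexpressions of level $j$, all of grade $n_j$. For $j=0$ there is nothing to
do. For $j=k$, the only switch is $t$. Position $1$ lies outside it, so flipping
it changes $\Xi_k$ there but not $\varphi$, which proves the theorem.

Suppose the board for $j-1$ is given. By symmetry, assume that phase $j$ is
future. Each leaf of level $j$ inherits from its content a switch of grade
$n_{j-1}$. We process the selectors of level $j$ in decreasing order of their
first positions. A selector of height $h$ will become a switch of grade
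$n_{j-1}+h$, replacing the $2m$ switches inside it.

Let $s$ be the next selector, of height $h$. Let $y$ be the child of $s$ that
holds its branches, and let $n=n_{j-1}+h-1$. The branches are already switches
of grade $n$. Consider a switch outside $y$.
\begin{itemize}
\item If it lies to the right of $y$, it is a later branch of a level-$j$
  selector containing $s$, or a later maximal subexpression of level $j$. This
  is because addresses precede branches. It has height at least $h$, so it has
  grade at least $n$.
\item If it lies to the left of $y$, it has grade at least $n_{j-1}$. Flipping
  it changes no proposition and no formula of an earlier phase to its right. The
  formulas of phase $j$ use future modalities, so by induction they do not
  change to its right either.
\end{itemize}
The arguments of $\psi_{n+1}$ are Boolean combinations of atoms and of
$\psi_1,\dots,\psi_n$. Hence their restriction to $y$ depends only on the
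settings of the $m$ branches. Since $2^m>q$, two different settings $u,u'$ of
the branches give the same color in Lemma~\ref{lem:index}. Without loss of
generality, some branch $t_i$ is false in $u$ and true in $u'$.

We fix the $i$-th address of $s$ to be true and all the others to be false. Then
$u$ and $u'$ make $s$ a switch. Passing from $u$ to $u'$ changes atoms and
$\psi_1,\dots,\psi_n$ only inside $y$, because the branches have grade $n$. The
colors are equal, so $\psi_{n+1}$ does not change outside $y$ either. Thus $s$
has grade $n+1$. The other switches keep their grades, since every trace of the
new board is a trace of the old one.
\end{proof}

\begin{cor}
Over $M_{\call}$ and a sufficiently large fixed set of propositions, the POTL
formulas in $\Fut_{k+1}$ define strictly more languages than those in $\Fut_k$,
for every $k\geq1$.
\end{cor}

\begin{cor}
For no finite set $B$ of MSO-definable past and future modalities, and for no
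$k$, does $\Fut_k(B)$ define all FO languages of traces over every finite set of
propositions.
\end{cor}

The first corollary follows by taking for $B$ the operators of POTL. The second
follows because POTL formulas, and in particular the $\Xi_k$, are expressible in
FO \cite{CMP19}.

\section{Conclusions}

We showed that, on words of calls and returns, the FO-completeness of POTL
cannot be strengthened to a normal form with bounded past--future alternation.
We also showed that its two corollaries require an exponential increase in
formula length. In both length bounds, the shorter formula uses an operator
whose paths can turn into a side frame, so that one occurrence of a subformula
decides both where a path may continue and where it may end.

Some questions remain open. The count in Theorem~\ref{thm:nwtl} is exact on
$T_k$, but we do not know the optimal base of the exponential for arbitrary
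formulas in either translation. It would also be interesting to characterize the
precedence matrices for which the gaps persist, and to decide whether POTL has a
translation of polynomial length into NWTL on traces.

\begin{thebibliography}{99}

\bibitem{AI03} M.~Adler and N.~Immerman.
An $n!$ lower bound on formula size.
\emph{ACM Trans. Comput. Log.}, 4(3), 2003.

\bibitem{AABEIL08} R.~Alur, M.~Arenas, P.~Barcel\'o, K.~Etessami, N.~Immerman,
and L.~Libkin. First-order and temporal logics for nested words.
\emph{Log. Methods Comput. Sci.}, 4(4), 2008.

\bibitem{BL16} M.~Benedikt and C.~Ley.
Limiting until in ordered tree query languages.
\emph{ACM Trans. Comput. Log.}, 17(2), 2016.

\bibitem{BKS24} C.~Berkholz, D.~Kuske, and C.~Schwarz.
Boolean basis, formula size, and number of modal operators.
arXiv:2408.11651, 2024.

\bibitem{BSW12} M.~Boja\'nczyk, H.~Straubing, and I.~Walukiewicz.
Wreath products of forest algebras, with applications to tree logics.
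\emph{Log. Methods Comput. Sci.}, 8(3), 2012.

\bibitem{CMP18} M.~Chiari, D.~Mandrioli, and M.~Pradella.
Temporal logic and model checking for operator precedence languages.
In \emph{GandALF}, 2018. arXiv:1809.03100.

\bibitem{CMP19} M.~Chiari, D.~Mandrioli, and M.~Pradella.
POTL: A first-order complete temporal logic for operator precedence languages.
arXiv:1910.09327, 2019.

\bibitem{CMP22} M.~Chiari, D.~Mandrioli, and M.~Pradella.
A first-order complete temporal logic for structured context-free languages.
\emph{Log. Methods Comput. Sci.}, 18(3), 2022. arXiv:2105.10740.

\bibitem{FHIK13} T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi.
On the succinctness of some modal logics.
\emph{Artif. Intell.}, 197, 2013.

\bibitem{Gabbay89} D.~M. Gabbay.
The declarative past and imperative future.
In \emph{Temporal Logic in Specification}, LNCS 398, 1989.

\bibitem{GPSS80} D.~M. Gabbay, A.~Pnueli, S.~Shelah, and J.~Stavi.
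On the temporal analysis of fairness. In \emph{POPL}, 1980.

\bibitem{JLT99} T.~Jensen, D.~Le M\'etayer, and T.~Thorn.
Verification of control flow based security properties.
In \emph{IEEE Symposium on Security and Privacy}, 1999.

\bibitem{Knuth68} D.~E. Knuth.
Semantics of context-free languages.
\emph{Math. Systems Theory}, 2(2), 1968.

\bibitem{LS95} F.~Laroussinie and Ph.~Schnoebelen.
A hierarchy of temporal logics with past.
\emph{Theor. Comput. Sci.}, 148(2), 1995.

\bibitem{Markey03} N.~Markey.
Temporal logic with past is exponentially more succinct.
\emph{Bull. EATCS}, 79, 2003.

\bibitem{PS84} C.~H. Papadimitriou and M.~Sipser.
Communication complexity.
\emph{J. Comput. Syst. Sci.}, 28(2), 1984.

\bibitem{RM01} A.~Rabinovich and S.~Maoz.
An infinite hierarchy of temporal logics over branching time.
\emph{Inf. Comput.}, 171(2), 2001.

\end{thebibliography}

\end{document}
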